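# On the Cap for Recurring Choices in the Regularized Functional Matching Pursuit (RFMP) Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RFMP minimizes a Tikhonov functional by greedy steps along the elements of a dictionary. In [8], Michel and Orzlowski proved its convergence under a semi-frame condition and the hypothesis that no element is chosen more than $M$ times. They noted that this restricts the choices of the algorithm. In [7], it was later shown that the unrestricted iteration with a positive regularization parameter needs neither assumption. We study what happens if the cap $M$ is actually imposed.

Let the regularization parameter be positive, and let the dictionary have $N$ elements and condition number at most $\kappa>1$ in the inner product of the Tikhonov functional. We estimate the worst-case fraction of the possible decrease of the functional which the capped algorithm achieves. For fixed $M$, its exact order is $(\log\log N)^{-2}$. For $M=\lceil N^\theta\rceil$ with $0<\theta<1$, it is smaller: up to a factor $(\log\log N)^\gamma$, its order is $(\log N)^{-\gamma}$, where $\gamma=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}$. It tends to $1$ if $M/N\to\infty$. Thus, even for nearly orthonormal dictionaries, a cap of $N^{0.99}$ choices per element can prevent almost all progress.

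## 1 Summary of the Capped RFMP

We use the setting of [8] with a positive regularization parameter.

**Problem 1.** Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space, $\mathcal F\colon\mathcal H\to\mathbb R^\ell$ a bounded linear operator, $y\in\mathbb R^\ell$ and $\lambda>0$. Given a list $\mathcal D$ of non-zero elements of $\mathcal H$ (the dictionary), find the minimizer $F_\lambda$ of
$$J(F):=\|y-\mathcal FF\|_{\mathbb R^\ell}^2+\lambda\|F\|_{\mathcal H}^2$$
on the closed span of $\mathcal D$.

**Algorithm 2 (Capped RFMP).** Fix $M\in\mathbb N$ and start with $n=0$ and $F_0=0$.

1. Call $d\in\mathcal D$ *available* if it occurs fewer than $M$ times among $d_1,\dots,d_n$, and *exhausted* otherwise. Stop if $J$ cannot be decreased along any available element.
2. Choose an available $d_{n+1}$ and $\alpha_{n+1}\in\mathbb R$ which minimize $J(F_n+\alpha_{n+1}d_{n+1})$. In the case of a tie, take the first minimizer in the list.
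3. Set $F_{n+1}:=F_n+\alpha_{n+1}d_{n+1}$ and repeat with $n+1$ in place of $n$.

Without the cap, this is the RFMP. From now on, inner products and norms without subscript refer to
$$\langle u,v\rangle:=\langle\mathcal Fu,\mathcal Fv\rangle_{\mathbb R^\ell}+\lambda\langle u,v\rangle_{\mathcal H},$$
and $|\cdot|$ is the Euclidean norm of coefficient vectors. Rescaling the elements does not change the iterates, so we assume $\|d\|=1$ for all $d\in\mathcal D$.

The error $r_n:=F_\lambda-F_n$ satisfies $J(F_n)-J(F_\lambda)=\|r_n\|^2$. Hence $d_{n+1}$ maximizes the *correlation* $|\langle r_n,d\rangle|$ among the available elements, and
$$\alpha_{n+1}=\langle r_n,d_{n+1}\rangle,\qquad r_{n+1}=r_n-\alpha_{n+1}d_{n+1},\qquad\|r_{n+1}\|^2=\|r_n\|^2-\alpha_{n+1}^2 .$$

**Definition 3.** A finite dictionary is *$\kappa$-conditioned* if, for some scaling of its elements, its Gram matrix with respect to $\langle\cdot,\cdot\rangle$ has condition number at most $\kappa$. If Algorithm 2 stops at $F_{\rm end}$ and $r_0\neq0$, its *gain* is
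$$\frac{J(0)-J(F_{\rm end})}{J(0)-J(F_\lambda)}=\frac{\Delta}{\|r_0\|^2},\qquad\Delta:=\sum_k\alpha_k^2 .$$
We write $\Phi_\kappa(N,M)$ for the infimum of the gain over all instances of Problem 1 with a $\kappa$-conditioned dictionary of at most $N$ elements.

For example, every finite $\mathcal H$-orthonormal system is $\kappa$-conditioned with $\kappa=1+\|\mathcal F\|_{\mathcal L}^2/\lambda$, where $\|\cdot\|_{\mathcal L}$ is the operator norm.

## 2 The Worst-Case Theorem

Throughout, $\kappa>1$ is fixed, and
$$\delta:=\frac{\kappa-1}{\kappa+1},\qquad\gamma:=\frac2\pi\arcsin\delta\in(0,1).$$

The closest earlier results known to us concern the Gauss–Seidel method, which also uses each element once per sweep. Oswald [9] showed that the worst-case gain of a sweep in a prescribed order is of order $(\log N)^{-2}$. Oswald and Zhou [10] showed that a random order removes the dependence on $N$ in expectation. The following theorem treats the greedy order.

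**Theorem 4 (Worst-Case Theorem).**

(a) *For every $M\in\mathbb N$, there are $c,C>0$, depending only on $\kappa$ and $M$, such that for all sufficiently large $N$*
$$c\,(\log\log N)^{-2}\le\Phi_\kappa(N,M)\le C\,(\log\log N)^{-2}.$$

(b) *For every $\theta\in(0,1)$, there are $c,C>0$, depending only on $\kappa$ and $\theta$, such that for all sufficiently large $N$ and all $M$ with $N^\theta\le M\le N\exp(-(\log N)^{2/3})$*
$$c\,\Lambda^{-\gamma}\le\Phi_\kappa(N,M)\le C\Big(\frac{\Lambda}{\log\Lambda}\Big)^{-\gamma},\qquad\Lambda:=\log\frac NM .$$

(c) *For all $N$ and $M$, we have $\Phi_\kappa(N,M)\ge1-\exp(-M/(\kappa N))$.*

The lower estimates are proved in Section 3 and the upper estimates in Section 4. The constants $c,C$ may change from line to line. We first collect some elementary facts.

The normalized Gram matrix of a $\kappa$-conditioned dictionary has its spectrum in $[1/\kappa,\kappa]$. Consequently, if $P_A$ is the orthogonal projection onto the span of $A\subset\mathcal D$, then
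$$\kappa^{-1}\|P_Ar\|^2\le\sum_{d\in A}\langle r,d\rangle^2\le\kappa\|P_Ar\|^2.\tag{1}$$
If $v$ and $z$ are real or complex combinations of two disjoint subsets of $\mathcal D$, then Wielandt's inequality [4, Section 7.4] gives
$$|\langle v,z\rangle|\le\delta\|v\|\|z\|.\tag{2}$$

For $t>0$, let $\tau(t)$ be the first $n\ge0$ at which no available element has a correlation above $t$. Then $|\alpha_k|>t$ for all $k\le\tau(t)$, so
$$\tau(t)\le\Delta/t^2,\qquad\sum_{k\le\tau(t)}|\alpha_k|\le\Delta/t.\tag{3}$$
All later steps lie in the span of the elements available at time $\tau(t)$. Hence (1) yields
$$\sum_{k>\tau(t)}\alpha_k^2\le\kappa\,|\mathcal D|\,t^2.\tag{4}$$

By an *example*, we mean a finite list of unit vectors in a Euclidean space whose Gram matrix $G$ satisfies $\|G-I\|<\delta$, together with a vector $r_0\ne0$ in their span.

**Lemma 5.** *Up to scaling and isometry, every example with $N$ vectors arises from Problem 1 in both of the following ways:*

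(i) *with any prescribed $\lambda>0$ and $\mathcal H$-orthonormal dictionary of $N$ elements, where $\ell=N$ and $\|\mathcal F\|_{\mathcal L}^2\le(\kappa-1)\lambda$;*

(ii) *with any prescribed $\mathcal F$, $\lambda>0$ and $y$ such that $\mathcal F^*y\ne0$, and a $\kappa$-conditioned dictionary whose span contains the minimizer of $J$ on $\mathcal H$.*

*Proof.* For (i), let $\mathcal F$ have the invertible matrix $\sqrt\lambda\,((1-\delta)^{-1}G-I)^{1/2}$ on the span of $\mathcal D$, and let it vanish on the orthogonal complement. The Gram matrix of $\mathcal D$ is then $\lambda(1-\delta)^{-1}G$. The equation $\mathcal F^*y=(\mathcal F^*\mathcal F+\lambda I)r_0$ can be solved for $y$.

For (ii), embed the example isometrically into $(\mathcal H,\langle\cdot,\cdot\rangle)$ such that a multiple of $r_0$ is mapped to the minimizer, which is non-zero. ∎

## 3 The Guaranteed Gain

The arguments of this section do not depend on how ties are resolved.

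*Proof of Theorem 4(c).* No element is exhausted before $M$ steps have been made. By (1), each of these steps satisfies $\alpha_{n+1}^2\ge\|r_n\|^2/(\kappa N)$. If the algorithm stops earlier, the error is zero. ∎

*Proof of the lower estimate in Theorem 4(a).* Put $L:=\lceil\log_4N\rceil$, $t_p:=2^{-p}\sqrt\Delta$ and $\tau_p:=\tau(t_p)$ for $0\le p\le L$. Then $\tau_0=0$, and
$$\sum_p\tau_pt_p^2\le\sum_k\ \sum_{p:\,t_p<|\alpha_k|}t_p^2\le\tfrac43\Delta .$$
For $p<L$, let $A_p$ consist of the elements first chosen in the steps $\tau_p+1,\dots,\tau_{p+1}$. Let $A_L$ contain all others. The elements of $A_p$ are available at time $\tau_p$, so
$$\sum_{p=0}^L\sum_{d\in A_p}\langle r_{\tau_p},d\rangle^2\le\sum_{p<L}\tau_{p+1}t_p^2+Nt_L^2\le7\Delta .$$

For $d\in A_p$, we have $\langle r_0-r_{\tau_p},d\rangle=\sum_{k\le\tau_p}\langle d_k,d\rangle\alpha_k$. These numbers arise by applying a strictly block triangular part of the matrix $(\langle d_k,d\rangle)_{d,k}$ to $(\alpha_k)_k$. Because of the cap, the full matrix has norm at most $\kappa\sqrt M$.

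We bisect the $L+1$ block indices repeatedly, as in the Rademacher–Menshov argument (cf. [9]). This writes the triangular part as a sum of $\lceil\log_2(L+1)\rceil$ matrices, each a direct sum of submatrices of the full one. With (1), we obtain
$$\|r_0\|\le\sqrt\kappa\,\big(\sqrt7+\kappa\sqrt M\lceil\log_2(L+1)\rceil\big)\sqrt\Delta.\qquad∎$$

For large $M$, we need an estimate without the factor $\sqrt M$. We use the theorem of Crouzeix and Palencia [1]: if $g$ is holomorphic near the numerical range of a square matrix $S$, then $\|g(S)\|\le(1+\sqrt2)\sup|g|$, where the supremum is taken over the numerical range.

**Lemma 6.** *Let $T$ be a real $L\times L$ matrix whose complex numerical range lies in the closed sector $\Sigma:=\{\zeta:|\arg\zeta|\le\arcsin\delta\}$. Then*
$$\sum_{p,q}T_{pq}\le5(1+\delta^{-1})\,L^\gamma\sum_{p\le q}|T_{pq}|.$$

*Proof.* Let $U$ be the strictly upper triangular part of $T$. For $\varepsilon>0$, let $D$ be the diagonal matrix with
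$$D_{pp}:=\varepsilon+T_{pp}+\tfrac12\sum_q(|U_{pq}|+|U_{qp}|).$$
Then $|x^*Ux|\le x^*Dx$ for all $x\in\mathbb C^L$. The closed disc of radius $1$ around $1/\delta$ lies in $\Sigma\setminus\{0\}$. Therefore, so does the numerical range of
$$S:=D^{-1/2}(T-U)D^{-1/2}+\delta^{-1}I .$$

The matrix $S$ is lower triangular, with diagonal entries $0<s_p\le s:=1+1/\delta$. Put
$$g(\zeta):=\zeta\Big(1-\prod_{p=1}^L\frac{\zeta^{1/\gamma}-s_p^{1/\gamma}}{\zeta^{1/\gamma}+s_p^{1/\gamma}}\Big).$$
Since $\zeta-g(\zeta)$ is divisible by the characteristic polynomial of $S$, we have $g(S)=S$.

On $\Sigma$, we have $\operatorname{Re}\zeta^{1/\gamma}\ge0$. Thus every factor of the product has modulus at most $1$ and differs from $1$ by at most $2(s/|\zeta|)^{1/\gamma}$. This gives
$$|g(\zeta)|\le2|\zeta|\min\{1,L(s/|\zeta|)^{1/\gamma}\}\le2sL^\gamma ,$$
and hence $\|S\|\le5sL^\gamma$. With $\mathbf 1=(1,\dots,1)^{\rm T}$, we conclude that
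$$\mathbf 1^{\rm T}T\mathbf 1\le\mathbf 1^{\rm T}(T-U+\delta^{-1}D)\mathbf 1\le\|S\|\operatorname{tr}D .$$
The claim follows for $\varepsilon\to0$. ∎

*Proof of the lower estimate in Theorem 4(b).* Now put $L:=\lceil\log_4(N/M)\rceil$, $t_p:=2^{-p}\sqrt{\Delta/M}$, $\tau_p:=\tau(t_p)$ and $\rho_p:=r_{\tau_p}$.

The first $\tau_0$ steps have $\alpha_k^2>\Delta/M$. So $\tau_0<M$, and all elements are available at time $\tau_0$. As in the convergence proof of Jones [5], we get from (3)
$$\|r_0-\rho_0\|^2=\|r_0\|^2-\|\rho_0\|^2-2\langle\rho_0,r_0-\rho_0\rangle\le3\Delta.\tag{5}$$

For $1\le p\le L$, let $u_p:=\rho_{p-1}-\rho_p$ and $\Delta_p:=\|\rho_{p-1}\|^2-\|\rho_p\|^2$. The coefficient vector of $u_p$ has $\ell^1$-norm at most $\Delta_p/t_p$. It is supported on elements available at time $\tau_{p-1}$. Hence
$$\|u_p\|^2=2\langle\rho_{p-1},u_p\rangle-\Delta_p\le3\Delta_p.\tag{6}$$

Since $M\ge N^\theta$, we can split $\{1,\dots,L\}$ into at most $C$ intervals of length at most $\frac14\log_2M$. Fix one of them, $\{p_0+1,\dots,p_1\}$. Let $Z$ be the set of elements which become exhausted in the steps $\tau_{p_0}+1,\dots,\tau_{p_1}$. By (3),
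$$|Z|\,t_{p_0}^2\le\frac{\tau_{p_1}}M\,t_{p_0}^2\le\frac{4^{p_1-p_0}}M\Delta\le\frac\Delta{\sqrt M}.\tag{7}$$

For $p$ in the interval, write $u_p=v_p+z_p$. Here $z_p\in\operatorname{span}Z$, and $v_p$ is a combination of elements which are still available at time $\tau_{p_1}$. Define
$$T_{pq}:=\langle v_p,u_q\rangle+\langle u_p,z_q\rangle,\qquad p_0<p,q\le p_1 .$$
For a complex vector $x$, put $v=\sum x_pv_p$ and $z=\sum x_pz_p$. Then $x^*Tx=\|v\|^2+\|z\|^2+2\langle v,z\rangle$, which lies in $\Sigma$ by (2). The sum of all entries of $T$ is $\|\rho_{p_0}-\rho_{p_1}\|^2$, and $T_{pp}=\|u_p\|^2\le3\Delta_p$.

Let $p<q$. The elements which occur in $v_p$ are available at the times $\tau_{q-1}$ and $\tau_q$. Thus
$$|\langle v_p,u_q\rangle|\le\frac{\Delta_p}{t_p}(t_{q-1}+t_q)=3\cdot2^{p-q}\Delta_p .$$
The elements which occur in $z_q$ are available at the times $\tau_{p-1}$ and $\tau_p$. Thus (6) and (7) give
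$$|\langle u_p,z_q\rangle|\le2t_{p_0}\sqrt{|Z|}\,\sqrt\kappa\,\|u_q\|\le CM^{-1/4}\Delta .$$
There are at most $(\log_2M)^2$ such pairs, so $\sum_{p\le q}|T_{pq}|\le C\Delta$. Lemma 6 yields $\|\rho_{p_0}-\rho_{p_1}\|^2\le CL^\gamma\Delta$. Together with (5), this shows
$$\|r_0-\rho_p\|^2\le CL^\gamma\Delta\quad\text{for the endpoints }p=p_0,p_1\text{ of all intervals.}$$

Finally, $\mathcal D$ is the union of the at most $C$ sets $Z$ and of the set $A$ of elements available at time $\tau_L$. By (7), we have $\sum_{d\in Z}\langle\rho_{p_0},d\rangle^2\le\Delta$. Moreover, $\sum_{d\in A}\langle\rho_L,d\rangle^2\le Nt_L^2\le\Delta$. Using (1) on each of these sets, we arrive at
$$\|r_0\|^2\le\kappa\sum_{d\in\mathcal D}\langle r_0,d\rangle^2\le CL^\gamma\Delta.\qquad∎$$

## 4 The Examples

Both constructions use the matrix $(1/(i-j-\frac12))_{i,j\in\mathbb Z}$. Its norm is $\pi$, because its symbol has constant modulus $\pi$.

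They also use the following operation. To *split* an element $b$ into a *block* of size $n$, adjoin a new orthogonal space $V$ of dimension $n-1$. Then replace $b$ by an orthonormal basis of $\operatorname{span}\{b\}\oplus V$ whose members all have the inner product $n^{-1/2}$ with $b$. This does not change $\|G-I\|$, and every member $d$ of the block satisfies
$$\langle d,x\rangle=n^{-1/2}\langle b,x\rangle\quad\text{for all }x\perp V.\tag{8}$$
In particular, as long as no member has been chosen, their correlations are at most $n^{-1/2}\|r_0\|$.

For a fixed cap, rapidly growing blocks force the algorithm to imitate a single Gauss–Seidel sweep.

*Proof of the upper estimate in Theorem 4(a).* We begin with a variant of Oswald's example [9]. Let $L$ be large. Take unit vectors $b_1,\dots,b_L$ which are orthogonal if their indices have the same parity, and which satisfy $\langle b_i,b_j\rangle=\delta/(2(i-j))$ for even $i$ and odd $j$. Then $\|G-I\|\le\pi\delta/4$.

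Define $r_0$ in their span by $\langle r_0,b_i\rangle=1+\sum_{j<i}\langle b_j,b_i\rangle$. These numbers are $O(\log L)$, and they are at least $\frac\delta4\log i$ for even $i$. Hence
$$cL(\log L)^2\le\|r_0\|^2\le L^2 .$$
The vector $\rho_k:=r_0-b_1-\dots-b_k$ is the projection of $\rho_{k-1}$ onto $b_k^\perp$, and $\|\rho_L\|^2=\|r_0\|^2-L$.

Put $Q:=L^4$, $n_k:=Q^{4k}$, $t_k:=1/(Q\sqrt{n_k})$ and $\tau_k:=\tau(t_k)$. Split each $b_k$ into a block of size $n_k$. By (8), $\tau_0=0$, and no block with an index above $k$ is used up to time $\tau_k$.

Consider the steps $\tau_{k-1}+1,\dots,\tau_k$. Call such a step *old* if it uses one of the at most $2n_{k-1}$ elements of the blocks $1,\dots,k-1$. Let $\varphi$ be the norm of the projection of the error onto the span of the currently available elements of these blocks. It behaves as follows.

- Initially, $\varphi^2\le2\kappa Q^{-2}$ by (1).
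- An old step with coefficient $\alpha$ decreases $\varphi^2$ by at least $\alpha^2$.
- Before a step in block $k$ with coefficient $\alpha$, the greedy choice implies $\varphi\le\sqrt{2\kappa n_{k-1}}\,|\alpha|$. By (8), this step increases $\varphi^2$ by at most $2\varphi|\alpha|n_k^{-1/2}+\alpha^2/n_k\le C\alpha^2Q^{-2}$.

The squared coefficients of the old steps therefore sum to at most $CL^2Q^{-2}$. Because of the cap, the sum of the vectors $\alpha_jd_j$ over any set of old steps has norm at most $CL^{-3}$.

If a member of block $k$ has been chosen, then only old steps have changed its correlation since its last choice. At time $\tau_k$, this correlation is thus at most $CL^{-3}n_k^{-1/2}$. The other members are available and have correlations at most $t_k$. If $P_k$ projects onto the span of block $k$, we obtain $\|P_kr_{\tau_k}\|\le CL^{-3}$ and hence
$$\|r_{\tau_k}-(I-P_k)r_{\tau_{k-1}}\|\le CL^{-3}.$$

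Since $(I-P_k)\rho_{k-1}=\rho_k$, induction gives $\|r_{\tau_L}-\rho_L\|\le CL^{-2}$. With (4), it follows that $\Delta\le L+1$, so the gain is at most $C(\log L)^{-2}$. The example has at most $2L^{16L}$ elements. The largest $L$ with $2L^{16L}\le N$ satisfies $\log L\ge\frac12\log\log N$ for large $N$. ∎

For $M=N^\theta$, we use a different mechanism. Large blocks enter the computation one after another, while single elements leave it by becoming exhausted. The next lemma describes the idealized process.

**Lemma 7.** *For every large $L$, there are unit vectors $b_1,\dots,b_L,h_1,\dots,h_L$ with $\|G-I\|\le\delta-1/L$, where the $h_i$ are orthonormal, and a vector $\rho_0\perp h_1,\dots,h_L$ in their span with the following property. If*
$$W_k:=\operatorname{span}\{b_1,\dots,b_k,h_{k+1},\dots,h_L\}$$
*and $\rho_k$ is the projection of $\rho_{k-1}$ onto $W_k^\perp$, then*
$$\|\rho_0\|^2-\|\rho_L\|^2\le CL,\qquad cL^{1+\gamma}\le\|\rho_0\|^2\le CL^3 .$$

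*Proof.* Define $a\in(0,\frac12)$ by $\sin\pi a=\delta-1/L$, so that $a=\gamma/2+O(1/L)$. Let each of the two families be orthonormal, with
$$\langle b_j,h_i\rangle=-\frac{\sin\pi a}{\pi(i-j-\frac12)} .$$
Let $u_k\in W_k$ satisfy $\langle u_k,b_k\rangle=1$ and be orthogonal to the other generators of $W_k$. Then $\|u_k\|\le C$. Define $\rho_0$ by
$$\langle\rho_0,h_k\rangle=0,\qquad\langle\rho_0,b_k\rangle=1+\sum_{j<k}\langle u_j,b_k\rangle,\qquad1\le k\le L .$$
Induction shows $\rho_k=\rho_{k-1}-u_k$. Both upper estimates follow.

The Gram matrix of the generators of $W_k$ has no positive off-diagonal entry. By the Neumann series, all coefficients of $u_k$ are non-negative. Let $m:=\lfloor L/3\rfloor$ and $m\le k\le L-m$. We keep only the generators $b_{k-p}$ and $h_{k+1+q}$ with $0\le p,q<m$ in this series. This shows that the coefficients of $u_k$ sum to at least
$$\big((I-A)^{-1}\mathbf 1\big)_0,\qquad A:=\Big(\frac{\sin\pi a}{\pi(p+q+\frac12)}\Big)_{0\le p,q<m}.$$

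We now use a classical eigenvector of the Hilbert matrix (cf. [11]), namely $\psi_q:=\Gamma(q+1-a)/q!$, which is of order $(q+1)^{-a}$. Integrating $\sum_q\psi_qx^q=\Gamma(1-a)(1-x)^{a-1}$ against $x^{p-a}$ over $[0,1]$ gives
$$\frac{\sin\pi a}\pi\sum_{q=0}^\infty\frac{\psi_q}{p+q+1-a}=\psi_p .$$
Since $1-a>\frac12$, every entry of $(I-A)(\psi_q)_{q<m}$ is at most $\sum_{q\ge m}\psi_q/q\le Cm^{-a}$. The matrix $(I-A)^{-1}$ has non-negative entries, so $((I-A)^{-1}\mathbf 1)_0\ge cm^a$.

Consequently, the $2L$ coefficients of $\rho_0-\rho_L=\sum_ku_k$ sum to at least $cL^{1+a}$. Hence $2\|\rho_0\|\ge\|\rho_0-\rho_L\|\ge cL^{1/2+a}\ge cL^{(1+\gamma)/2}$. ∎

It remains to exhaust $h_k$ at the right moment with only slightly more than $M$ additional elements. We call such a family a *pump*. As in the lower bounds for matching pursuit (see [6] and the references there), its elements are built around a prescribed sequence of steps.

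**Lemma 8.** *Let $h$ be a unit vector, $|\xi|<1$, $0<\eta\le\frac1{10}$ and $K\in\mathbb N$. Let $\nu\ge2$ be a power of $2$, and put $n_0:=(400\nu/\eta^2)^{K+1}$. Then there are a Euclidean space $Y\perp h$, a vector $w\in Y$ with $\|w\|^2\le n_0$, and at most $n_0$ unit vectors $p\in Y\oplus\operatorname{span}\{h\}$ with the following properties.*

(i) *For an orthonormal basis $(e_p)$ of $Y$ and all $x$, we have $\|\sum_px_p(p-e_p)\|\le(K+4)\eta|x|$.*

(ii) *If $t>1$ and $|s|\le t$, then $|\langle w+sh,p\rangle|<t$ for all $p$.*

(iii) *The uncapped iteration for the dictionary consisting of $h$ and the vectors $p$, started at $w+\xi h$, has an initial segment without ties in which $h$ is chosen $\nu^K$ times and each $p$ at most $\nu^{K-1}$ times. The first coefficient is $1$, and all further coefficients of the segment have modulus at least $\omega:=1+\eta/2$.*

*Proof.* Put $\zeta:=\eta/(5n_0)$. A *system of depth $k$* consists of a Euclidean space $X$, a basis of unit vectors which contains $h$, vectors $v_j,v_j'\in X$ for $1\le j\le\nu$, and a number $\beta\ge1$, such that:

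- The uncapped iteration leads from $v_j$ to $v_j'$ without ties. All its coefficients have modulus greater than $1$, and the first has modulus at most $1+\zeta$. All correlations of $v_j'$ are less than $1$.
- On the way, $h$ is chosen $\nu^k$ times and every other element at most $\nu^{k-1}$ times.
- For all $x\in\mathbb R^\nu$, both $\|\sum x_jv_j\|$ and $\|\sum x_jv_j'\|$ are at most $\beta|x|$.

For $k=0$, take $X=\operatorname{span}\{h\}$, $v_j=(1+\zeta)h$, $v_j'=0$ and $\beta^2=4\nu$.

*Step 1: A chain.* Fix a system, one pair $(v,v')=(v_j,v_j')$, and $z\in X$ with $\|z\|<1$. Put $m:=\lceil9\beta^2/\eta^2\rceil$. Step 3 shows that $m\le n_0$ in all cases which occur. Define
$$s_0=s_{m+1}:=0,\qquad s_1=\dots=s_m:=\frac{z-\omega v}{\omega m},\qquad s_{m+2}=\dots=s_{2m+1}:=\frac{v'}m .$$
Then $\|s_i\|\le2\beta/m$, and thus
$$|\langle x,s_i\rangle|\le\eta^2\quad\text{whenever }\|x\|\le\omega\beta.\tag{9}$$

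In a new space orthogonal to $X$, take a basis $f_0,\dots,f_{2m+1}$ with $\|f_i\|^2=1-\|s_i\|^2$ and $\langle f_i,f_{i+1}\rangle=-\eta$, all other inner products being zero. Such a basis exists, because this matrix is within $3\eta$ of the identity. The *chain* consists of the unit vectors $p_i:=f_i+s_i$.

We plan the following steps, where $p_0$ gets the coefficient $a_0:=1$ and every other $p_i$ gets $a_i:=\omega$.

1. Choose $p_0,\dots,p_m$. The $X$-component of the error moves along a segment from $z$ to $\omega v$.
2. Run the iteration of the system from $\omega v$ to $\omega v'$.
3. Choose $p_{m+1},\dots,p_{2m+1}$. The $X$-component moves along a segment to $0$.

The $X$-component always has norm at most $\omega\beta$. Let $z_i$ be its value just before the choice of $p_i$. Define $w$ in the new space by
$$\langle w,f_0\rangle=1,\qquad\langle w,f_i\rangle=\omega-\eta a_{i-1}-\langle z_i,s_i\rangle\quad(i\ge1).$$
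By (9), we have
$$0<\langle w,f_i\rangle\le1-\eta/2+\eta^2\quad(i\ge1),\qquad\|w\|^2\le8m.\tag{10}$$

We claim that the iteration started at $w+z$ follows the plan without ties. By the definition of $w$, the inner product of the error with $p_i$ equals $a_i$ when it is the turn of $p_i$. The competitors are smaller for the following reasons.

- If $i\geq1$ and $p_{i-1}$ has not yet been chosen, the correlation of $p_i$ is at most $1-\eta/2+2\eta^2<1$.
- After the choice of $p_i$, its correlation stays at most $\eta\omega+2\eta^2<\frac14$.
- The correlations of the elements of the system are initially at most $\|z\|<1$. After the choice of $p_i$ with $i<m$, they are at most
$$(1-\tfrac im)+\tfrac im\,\omega(1+\zeta)\le\omega-\tfrac\eta{2m}+2\zeta<\omega .$$
- In the second part of the plan, the coefficients exceed $\omega$ in modulus. The correlation of $p_{m+1}$ remains equal to $\omega$, since $s_{m+1}=0$.
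- In the third part, the correlations of the elements of the system are less than $\omega$.

This proves the claim. The final error $w'$ lies in the new space, and $\|w'\|\le\|w\|$ if $z=0$.

*Step 2: Increasing the depth.* For each $j=1,\dots,\nu$, attach a chain for $(v_j,v_j')$ with $z=0$, using mutually orthogonal new spaces. Let $w_j,w_j'$ be the corresponding vectors. Take a $\nu\times\nu$ Hadamard matrix $(\sigma_{ij})$ and numbers $1+\zeta\ge\mu_1>\dots>\mu_\nu>1$. Put
$$\tilde v_i:=\sum_j\sigma_{ij}\mu_jw_j,\qquad\tilde v_i':=\sum_j\sigma_{ij}\mu_jw_j' .$$

Started at $\tilde v_i$, the iteration carries out the plans of the chains $1,\dots,\nu$ in this order, scaled by $\sigma_{ij}\mu_j$. Indeed, while chain $j$ is running, all coefficients have modulus at least $\mu_j$. The first element of a later chain $j'$ has the constant correlation $\mu_{j'}<\mu_j$. Its other elements have correlations below $\mu_j$, by (9) and (10). The elements of the finished chains have correlations below $\frac12$.

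We have obtained a system of depth $k+1$. By (10) and the orthogonality of the Hadamard matrix, we may take $\tilde\beta^2:=36\nu m\le360\nu\beta^2/\eta^2$. The number of new elements is $\nu(2m+2)\le\tilde\beta^2$.

*Step 3: Conclusion.* The system of depth $K$ has $\beta^2\le4\nu(360\nu/\eta^2)^K$ and at most $2\beta^2$ elements. Attach one last chain for $(v_1,v_1')$ with $z=\xi h$, and let $w$ be its vector. This chain has the largest value of $m$, and both $8m$ and the total number of elements are at most $n_0$. Let $Y$ be the sum of all new spaces. Then (iii) follows from Step 1.

By (9) and (10), every $p$ satisfies $|\langle w,p\rangle|+|\langle h,p\rangle|\le1$ and $|\langle h,p\rangle|<1$. This implies (ii).

For (i), the polar decomposition shows that the synthesis operator of all vectors $f_i$ differs by at most $3\eta$ from that of an orthonormal basis of $Y$. On each of the $K+1$ levels, the synthesis operator of the vectors $s_i$ has norm at most $3\beta/\sqrt m\le\eta$, by the third property of a system. Adding these bounds proves (i). ∎

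*Proof of the upper estimate in Theorem 4(b).* Let $N$ be large, and put
$$L:=\Big\lfloor\frac{\theta\Lambda}{100\log\Lambda}\Big\rfloor,\qquad Q:=L^5,\qquad\eta:=L^{-8}.$$
Choose a power $\nu$ of $2$ with $\sqrt{\log N}\le\log\nu\le2\sqrt{\log N}$, and choose $K$ with $\nu^{K-1}<M\le\nu^K$. Take $n_0$ from Lemma 8, and put $n_k:=n_0Q^{4k}$.

Since $\sqrt{\log N}\le\Lambda^{3/4}$, we have $K+4\le L$ and $\log(n_0/M)=O(\Lambda^{3/4}\log\Lambda)$. Moreover, $Q^{4L}\le e^{\theta\Lambda/5}$ and $M\ge e^{\theta\Lambda}$. Therefore
$$3n_L\le N,\qquad1+L^4\sqrt{n_0}\,Q^{4L}<M.\tag{11}$$

*The construction.* Take the vectors of Lemma 7, and split each $b_k$ into a block of size $n_k$. Call the resulting list $\mathcal D_0$, and write $\bar r$ for the projection of a vector $r$ onto its span.

Suppose that $\mathcal D_k$ has been defined. *Run $k$* is the capped iteration for $\mathcal D_k$, started at
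$$\rho_0+\sum_{j=1}^kt_{j-1}w_j .$$
Choose $t_k$ with $1\le Q\sqrt{n_k}\,t_k\le2$, different from the moduli of the finitely many coefficients of this run. Let $\tau_k:=\tau(t_k)$, and let $x_k$ be the error of run $k$ at this time. All available correlations of $x_k$ are strictly less than $t_k$.

We will prove the following statement by induction:

$(*_k)$ At time $\tau_k$ of run $k$, the elements $h_1,\dots,h_k$ are exhausted, all other elements of $\mathcal D_0$ are available, and $\|\bar x_k-\rho_k\|\le kL^{-4}$.

Given $(*_k)$ with $k<L$, apply Lemma 8 with $h=h_{k+1}$ and $\xi=\langle x_k,h_{k+1}\rangle/t_k$. Use a new orthogonal space $Y_{k+1}$, and call the resulting vector $w_{k+1}$. Appending this pump to $\mathcal D_k$ defines $\mathcal D_{k+1}$.

Different pumps lie in the mutually orthogonal spaces $X_j:=Y_j\oplus\operatorname{span}\{h_j\}$. Hence Lemma 8(i) holds for all pumps together, with the constant $L^{-7}$. The Gram matrix of each $\mathcal D_k$ thus satisfies
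$$\|G-I\|\le\delta-L^{-1}+4L^{-7}<\delta .$$
Furthermore, $|\mathcal D_k|\le3n_L\le N$, and the squared norm of each starting vector is at most $\|\rho_0\|^2+1\le L^4$. By (8), run $k$ uses no block with an index above $k$ up to time $\tau_k$. Since $\rho_0\perp h_1,\dots,h_L$, we get $\tau_0=0$ and $(*_0)$.

Now assume $(*_{k-1})$, and consider run $k$.

*The element $h_k$ becomes exhausted.* Up to time $\tau_{k-1}$, the coefficients of run $k-1$ exceed $t_{k-1}$ in modulus. They also dominate the correlation of $h_k$, which is available. By Lemma 8(ii), run $k$ makes the same steps up to this time. The $X_k$-component of its error is then $t_{k-1}(w_k+\xi h_k)$.

Along the steps of Lemma 8(iii), scaled by $t_{k-1}$, the error changes only within $X_k$, and by at most
$$4\sqrt{n_0}\,t_{k-1}\le8/Q.\tag{12}$$
This does not affect the other $h_j$ or the other pumps. By (8), it changes the correlation of a block member by at most $4Q^{-2}t_{k-1}<\eta t_{k-1}/2$.

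All other available correlations are therefore below $t_{k-1}$ at the first of these steps and below $\omega t_{k-1}$ afterwards. No element of the new pump is exhausted during these steps, because $\nu^{K-1}<M$. Since $\nu^K\ge M$, run $k$ follows Lemma 8(iii) until $h_k$ is exhausted. This happens at a time $\sigma\le\tau_k$.

*The remaining elements of $\mathcal D_0$ stay available.* Let $d$ be a block member or one of $h_{k+1},\dots,h_L$. By (8), $|\langle d,d'\rangle|\le n_1^{-1/2}$ for every other $d'\in\mathcal D_k$. Between two choices of $d$ up to time $\tau_k$, its correlation must rise from $0$ to more than $t_k$. By (3) and (11), the number of its choices is thus at most
$$1+n_1^{-1/2}L^4t_k^{-2}\le1+L^4\sqrt{n_0}\,Q^{4L}<M .$$

*The error follows the idealized process.* Let $P$ project onto the span of the blocks $1,\dots,k$ and of $h_{k+1},\dots,h_L$. These at most $3n_k$ elements are available at time $\tau_k$. Hence $\|Px_k\|\le C/Q$ by (1).

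The difference $r_\sigma-x_k$ is the sum of an element of the range of $P$ and a combination of pump elements. Its coefficient vector has norm at most $CL^2$. By Lemma 8(i), the projection of the pump part onto the span of $\mathcal D_0$ has norm at most $CL^{-5}$. Together with (12), this gives
$$\|\bar x_k-(I-P)\bar x_{k-1}\|\le CL^{-5}\le L^{-4}.$$
Since $(I-P)\rho_{k-1}=\rho_k$, we obtain $(*_k)$.

*The gain.* In run $L$, we have $\|x_L\|\ge\|\rho_L\|-L^{-3}$. By (4), the later steps decrease the squared error by at most $CQ^{-2}$. Lemma 7 now yields
$$\Delta\le\|\rho_0\|^2-\|\rho_L\|^2+C\le CL,\qquad\|r_0\|^2\ge\|\rho_0\|^2\ge cL^{1+\gamma}.$$
The gain is at most $CL^{-\gamma}$. This completes the proof of Theorem 4. ∎

We finally return to the infinite dictionaries of [8].

**Corollary 9.** *Let $\mathcal F$, $\lambda>0$ and $y$ with $\mathcal F^*y\neq0$ be arbitrary, and let $M\in\mathbb N$ and $\varepsilon>0$. Then there is a bounded dictionary with dense span in $\mathcal H$ which satisfies the semi-frame condition of [8] and $\inf_{d}(\|\mathcal Fd\|_{\mathbb R^\ell}^2+\lambda\|d\|_{\mathcal H}^2)>0$, and for which Algorithm 2 stops with a gain below $\varepsilon$.*

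*Proof.* Realize a sufficiently large example for Theorem 4(a) by means of Lemma 5(ii). Append an orthonormal basis of the orthogonal complement of its span, both with respect to $\langle\cdot,\cdot\rangle$. The appended elements are never chosen. All elements satisfy $\|d\|=1$ and $\|d\|_{\mathcal H}\le\lambda^{-1/2}$. If no element occurs more than $M$ times in an expansion, then
$$\lambda\Big\|\sum_k\beta_kd_k\Big\|_{\mathcal H}^2\le\kappa M\sum_k\beta_k^2 ,$$
which is the semi-frame condition. ∎

**Remark 10.** The results relate to earlier work as follows.

- Corollary 9 does not contradict [8], where the unrestricted iteration is assumed to respect the cap by itself. It shows that this assumption cannot be turned into a rule of the algorithm, whatever the value of $M$.
- By Lemma 5(i), Theorem 4 remains true if only $\mathcal H$-orthonormal dictionaries and operators with $\|\mathcal F\|_{\mathcal L}^2\le(\kappa-1)\lambda$ are admitted, provided that $\ell$ may be as large as $N$. For example, the bound $\|\mathcal F\|_{\mathcal L}^2\le2\lambda$ gives $\gamma=\frac13$.
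- For $M=1$, the greedy order replaces $(\log N)^{-2}$ from [9] by $(\log\log N)^{-2}$. The remaining loss is due to the greedy rule: by [10, Theorem 4], $M$ sweeps in independent random orders respect the same cap and have an expected gain of at least $1-q^M$, where $q<1$ depends only on $\kappa$.
- Estimates for sums of Galerkin increments which lose a power of the number of levels also occur in [2, 3]. There, the spaces are nested and the problem is only inf-sup stable. Here, the problem is symmetric and positive definite, and the loss comes from the removal of elements.
- The two estimates in Theorem 4(b) differ by the factor $(\log\Lambda)^\gamma$. We have also not determined the order of $\Phi_\kappa(N,M)$ for unbounded $M=N^{o(1)}$, or for $N\exp(-(\log N)^{2/3})<M=o(N)$.

## References

[1] M. Crouzeix, C. Palencia: The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* 38 (2017), 649–655.

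[2] M. Feischl: Inf-sup stability implies quasi-orthogonality. *Math. Comp.* 91 (2022); arXiv:2008.12198.

[3] T. Gantumur: Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265 (2026).

[4] R. A. Horn, C. R. Johnson: *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[5] L. K. Jones: On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* 15 (1987), 880–882.

[6] J. M. Klusowski, J. W. Siegel: Sharp convergence rates for matching pursuit. arXiv:2307.07679.

[7] M. Kontak, V. Michel: The Regularized Weak Functional Matching Pursuit for linear inverse problems. *J. Inverse Ill-Posed Probl.* 27 (2019), 317–340.

[8] V. Michel, S. Orzlowski: On the convergence theorem for the Regularized Functional Matching Pursuit (RFMP) algorithm. arXiv:1702.06787 (2017).

[9] P. Oswald: On the convergence rate of SOR: a worst case estimate. *Computing* 52 (1994), 245–255.

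[10] P. Oswald, W. Zhou: Random reordering in SOR-type methods. *Numer. Math.* 135 (2017); arXiv:1510.04727.

[11] M. Rosenblum: On the Hilbert matrix, I. *Proc. Amer. Math. Soc.* 9 (1958), 137–140.
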